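# Relocating k Facilities Optimally in $n^{O(\sqrt{k})}$ Time on Minor-Free Road Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The k-Facility Relocation (k-FR) problem asks us to move at most $k$ existing facilities to candidate locations so that the users' total distance drops as much as possible. Exhaustive search takes $n^{O(k)}$ time on a road network with $n$ vertices. We solve k-FR exactly and deterministically in $n^{O(\sqrt k)}$ time, up to a factor polynomial in the input size, on every directed network whose underlying graph excludes a fixed minor. This includes planar networks, and the exponent does not depend on the number of existing facilities. The main tool is a new structure theorem: every solution has a core of $O(k)$ open facilities such that, inside any ball avoiding the core, the solution is described by a constant number of other balls. We also show that approximation cannot improve the order of the exponent. Under the Exponential Time Hypothesis (ETH), no $f(k)n^{o(\sqrt k)}$-time algorithm guarantees any positive fraction of the optimal reduction, even on undirected planar networks. Under ETH, we obtain a complete classification of k-FR over minor-closed classes of networks.

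**CCS CONCEPTS:** Theory of computation → Facility location and clustering; Parameterized complexity and exact algorithms.

**KEYWORDS:** Facility Relocation, Exact Algorithm, Graph Minor, Local Search

## 1 INTRODUCTION

Stores and fire stations are placed for the population of their day. When the population shifts, an operator with thousands of facilities can usually afford to move only a few. Wang, Li, Wang and Cui [22] formalized this as the k-FR problem. Given a directed road network, mobile users, existing facilities $F$ and candidates $C$, replace at most $k$ facilities by candidates so as to maximize the reduction in expected total distance.

They showed that moving one facility at a time can fail, because some moves pay off only when made together. They therefore sought an algorithm with a guarantee on the reduction. The question behind their work is how much time it takes to find a provably good joint move of $k$ facilities.

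For *placing* $k$ facilities in a planar network, Marx and Pilipczuk [16] reduced the exponent from $k$ to $O(\sqrt k)$ by guessing a separator of the solution's Voronoi diagram. Two obstacles keep this method from handling relocation. Firstly, the solution has $|F|$ facilities, so its diagram gives the exponent $\sqrt{|F|}$. Guessing the closed facilities beforehand costs $|F|^k$. Secondly, the diagram of the changed locations alone does not separate the problem. A user may lose her nearest, second nearest and third nearest facilities together, so closures interact across cell boundaries.

We overcome both obstacles with a third diagram. We prove that the solution contains a *core* of $O(k)$ open facilities, which in general includes some that did not move. A shortest path to the nearest core facility may pass the users of many other facilities, some open and some closed. Nevertheless, $O(\log n)$ bits identify the nearest open facility of every vertex on that path. Moreover, $O(\sqrt k)$ such paths split the changes evenly.

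Our contributions are as follows.

- We solve k-FR exactly in $n^{O(\sqrt k)}$ time on directed networks excluding a fixed minor (Theorem 4.3). To our knowledge, no bound $n^{o(k)}$ was known, even for undirected planar networks. Arbitrary user cost functions and opening prices are allowed.
- We prove under ETH that this exponent is optimal up to a constant factor, for exact and approximate algorithms alike. Table 1 gives the full classification (Theorem 4.4).
- We show that the approximation guarantee stated in [22] does not hold.

**Table 1: k-FR on a minor-closed class. The lower bounds assume ETH.**

| Class of networks | Exact solution | Any positive approximation ratio |
|---|---|---|
| omits some planar graph | polynomial | polynomial |
| contains all planar graphs, omits some graph | $n^{O(\sqrt k)}$ | not in $f(k)n^{o(\sqrt k)}$ |
| all graphs | $n^{O(k)}$ | not in $f(k)n^{o(k)}$ |

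Section 2 reviews related work. Sections 3 and 4 give the tools and definitions. Section 5 presents the algorithm, and Section 6 completes the classification. Section 7 revisits the algorithms of [22], and Section 8 concludes.

## 2 RELATED WORK

**Facility relocation.** [19] and [23] studied the relocation of a single facility, and [22] studied k-FR. On undirected networks, k-FR becomes a red-blue median problem once the number of moves is fixed, so the *final distance* can be approximated within $5+\varepsilon$ [12]. [11] used a bicriteria version as a subroutine for consistent clustering. Such guarantees need not yield any reduction over the current facilities.

**Exact placement.** The closest work is [16], which selects $k$ objects in a planar graph in $n^{O(\sqrt k)}$ time. We take from it the plan of guessing a separator made of shortest paths and recursing. Its parameter is the size of the solution, while ours is the number of changes to a solution of any size. Our separator lemmas adapt the dual spanning tree argument of [9] and the treatment of vortices in [8]. They are related to the path separators of [1].

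**Local search.** Solving k-FR amounts to searching the $k$-swap neighborhood of a median solution. [10] showed that brute force can be avoided in such searches for several problems on sparse graphs, including domination with a fixed radius. Here edges have lengths and distances are unbounded. The approximation schemes of [6] use swap neighborhoods in this setting.

**Balls in minor-free graphs.** Lemmas 5.1 and 5.2 are variants of known results on VC-dimension [14], support graphs [4], and packing and covering [3]. We prove the directed versions that we need, following the methods of [5] and [18]. The new ingredient is the core theorem, Theorem 5.4.

## 3 PRELIMINARIES

Fix $h\ge5$. Constants hidden in $O(\cdot)$ may depend on $h$. Running times omit a factor polynomial in the input size.

### 3.1 Networks and Balls

A *network* is a connected graph $G$ in which each edge has a positive integer length in each direction. The two lengths may differ. We write $d(x,y)$ for the directed distance and $d(x,S)=\min_{p\in S}d(x,p)$, with $d(x,\emptyset)=\infty$.

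Let $P\subseteq V(G)$ be a set of *sites*. To break ties, fix distinct numbers $\eta_p\in(0,1)$ and put $\rho(x,p)=d(x,p)+\eta_p$. For nonempty $S\subseteq P$, let $nn(S,x)$ be the site of $S$ minimizing $\rho(x,\cdot)$. It is a nearest site with respect to $d$. If $y$ lies on a shortest path from $x$ to a site $q$, the triangle inequality gives

$$\rho(y,p)\le\rho(y,q)\ \Longrightarrow\ \rho(x,p)\le\rho(x,q).\tag{1}$$

For each site $q$, fix a tree of shortest paths into $q$, and let $\pi(x,q)$ be its path from $x$. Let $\emptyset\ne Q\subseteq P$. By (1), if $nn(Q,x)=q$, then $nn(Q,y)=q$ for all $y$ on $\pi(x,q)$. Hence the paths $\pi(x,nn(Q,x))$ form a spanning forest with root set $Q$, the *Voronoi forest* of $Q$. In any rooted forest, a *root path* runs from a vertex to the root of its tree.

A *ball* is a set $\{p\in P:\rho(x,p)\le r\}$, where $x$ is a vertex and $r$ is real. There are at most $n^2+1$ distinct balls, including the empty one.

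### 3.2 Known Results

A $K_h$-minor-free graph with $N$ vertices has at most $\alpha N$ edges, for an integer $\alpha=\alpha(h)\ge1$ [15]. Its treewidth is $O(\sqrt N)$ [2]. The latter bound applies in particular to graphs of bounded Euler genus.

We use three standard properties of tree decompositions.

- **(T1)** Every clique lies in a bag.
- **(T2)** For every vertex set $M$, deleting some bag leaves at most $|M|/2$ vertices of $M$ in each component.
- **(T3)** Assign to each vertex $v$ of a graph $J$ a nonempty connected set $R(v)$ in a graph $J'$, so that the sets of adjacent vertices meet or are adjacent. Replacing each bag $X$ of a tree decomposition of $J'$ by $\{v:R(v)\cap X\ne\emptyset\}$ gives a tree decomposition of $J$.

**Theorem 3.1 ([13]).** *Consider a finite set system of VC-dimension at most $h$, a probability measure on its ground set, and $\varepsilon>0$. Some subset of the support, of size bounded in terms of $h$ and $\varepsilon$, meets every member of measure at least $\varepsilon$.*

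The *torso* of a bag is the graph induced on the bag, with its intersection with each neighboring bag made into a clique.

**Theorem 3.2 ([21]; see also [8]).** *There is $\gamma=\gamma(h)$ such that every $K_h$-minor-free graph has a tree decomposition in which neighboring bags share at most $\gamma$ vertices and every torso $J$ has the following form. For some set $X$ of at most $\gamma$ vertices, $J-X=J_0\cup J_1\cup\dots\cup J_\ell$ with $\ell\le\gamma$, where:*

1. *$J_0$ is embedded in a surface of Euler genus at most $\gamma$ and avoids the interiors of $\ell$ disjoint closed discs.*
2. *The vortices $J_1,\dots,J_\ell$ are pairwise disjoint. The vertices $x_{i,1},x_{i,2},\dots$ shared by $J_i$ and $J_0$ lie in this order on the boundary of the $i$-th disc.*
3. *$J_i$ has a path decomposition $Y_{i,1},Y_{i,2},\dots$ with $x_{i,j}\in Y_{i,j}$ and $|Y_{i,j}|\le\gamma$.*

## 4 PROBLEM DEFINITION

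In [22], each mobile user has a probability distribution on finitely many reference locations. We regard all reference, facility and candidate locations as vertices, and let $n$ be the resulting number of vertices. Let $w(v)$ be the expected number of users at $v$. By linearity, the expected total distance to a facility set $S$ is

$$D(S)=\sum_{v:\,w(v)>0}w(v)\,d(v,S).$$

**Definition 4.1.** We are given a directed graph with positive integer lengths, rational weights $w\ge0$, disjoint vertex sets $F\neq\emptyset$ and $C$ with $D(F)<\infty$, and $k\ge1$. The **k-FR problem** is to find $F'\subseteq F$ and $C'\subseteq C$ with $|F'|=|C'|\le k$ that maximize

$$\Delta=D(F)-D\big((F\setminus F')\cup C'\big).$$

An algorithm has a *positive approximation ratio* if it always achieves at least $r$ times the optimal $\Delta$, where $r>0$ may depend on the instance.

Our recursion uses a more general problem.

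**Definition 4.2.** An **exchange instance** $I$ consists of a network $G$, sites $P$, a set $F\subseteq P$, and a function $c_v:\mathbb N\cup\{\infty\}\to\mathbb Q\cup\{\infty\}$ for each vertex $v$, evaluable in polynomial time. A set $S\subseteq P$ has *cost* $\sum_v c_v(d(v,S))$ and *type* $(|F\setminus S|,\,|S\setminus F|)$.

Since $d(p,S)=0$ exactly when $p\in S$, an opening price for $p$ can be included in $c_p(0)$.

To express k-FR in this form, take $P=F\cup C$ and an integer $\Lambda$ larger than the sum of all lengths. Give length $\Lambda$ to the missing direction of each one-way road, and connect the components by bridges of length $\Lambda$. This creates no $K_h$ minor. Put $c_v\equiv0$ if $w(v)=0$. Otherwise put $c_v(\delta)=w(v)\delta$ for $\delta<\Lambda$ and $c_v(\delta)=\infty$ for $\delta\ge\Lambda$. Then k-FR asks for a cheapest set of type $(j,j)$ with $j\le k$.

**Theorem 4.3.** *Given an exchange instance on a $K_h$-minor-free network and an integer $t\ge1$, a deterministic algorithm finds a cheapest set of every attainable type $(a,b)$ with $a+b\le t$ in $n^{O(\sqrt t)}$ time. In particular, k-FR is solvable exactly in $n^{O(\sqrt k)}$ time when the underlying graph is $K_h$-minor-free.*

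**Theorem 4.4.** *Consider k-FR with the underlying undirected graph restricted to a minor-closed class $\mathcal G$. Let $f$ be any computable function.*

1. *If $\mathcal G$ omits some planar graph, k-FR is solvable in polynomial time.*
2. *If $\mathcal G$ contains all planar graphs but not all graphs, k-FR is solvable in $n^{O(\sqrt k)}$ time. Under ETH, no $f(k)n^{o(\sqrt k)}$-time algorithm has a positive approximation ratio.*
3. *If $\mathcal G$ contains all graphs, k-FR is solvable in $n^{O(k)}$ time. Under ETH, no $f(k)n^{o(k)}$-time algorithm has a positive approximation ratio.*

## 5 AN EXACT SOLUTION TO k-FR

Throughout this section, $G$ is a $K_h$-minor-free network. Sections 5.1 and 5.2 prove existence statements about an unknown solution. The algorithm does not have to carry out their constructions.

### 5.1 The Core of a Solution

**Lemma 5.1.** *(a) The balls have VC-dimension less than $h$.*

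*(b) Let $\mathcal B$ be a family of nonempty balls, none contained in another. There is a graph on $\mathcal B$, called a support, with at most $\alpha|\mathcal B|$ edges, in which the balls containing any given site induce a connected or empty subgraph.*

*Proof.* (a) Let $Q$ be shattered, and take distinct $p,q\in Q$. Some ball, with center $x$, meets $Q$ in exactly $\{p,q\}$. Say $p=nn(Q,x)$. By (1), the path $\pi(x,q)$ visits only the trees of $p$ and $q$ in the Voronoi forest of $Q$. It starts in the first and ends in the second, so these trees are adjacent. Contracting all trees gives a complete minor on $Q$. Hence $|Q|<h$.

(b) Choose a center $x_B$ and radius $r_B$ for each $B\in\mathcal B$, and put $\varphi_B(y)=d(x_B,y)-r_B$. Thus $p\in B$ if and only if $\varphi_B(p)+\eta_p\le0$. Fix an order on $\mathcal B$. Say that $B'$ *beats* $B$ at $y$ if $\varphi_{B'}(y)<\varphi_B(y)$, or if the values are equal and $B'$ is earlier. The *owner* of $y$ is the unbeaten ball.

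If $y$ is on a shortest path from $x_B$ to $v$, then

$$\varphi_{B'}(v)-\varphi_B(v)\le\varphi_{B'}(y)-\varphi_B(y).$$

So a ball that beats $B$ at $y$ also beats it at $v$. This has two consequences. First, $B$ owns $x_B$, since a ball beating it there would beat it everywhere and hence contain it. Second, if $B$ owns $v$, it owns every shortest path from $x_B$ to $v$. Each ball therefore owns a nonempty connected set. Contracting these sets gives a minor of $G$ on $\mathcal B$, with at most $\alpha|\mathcal B|$ edges.

Now let $p\in B$, and follow a shortest path from $x_B$ to $p$. Each owner encountered either is $B$ or beats $B$ at $p$, so it contains $p$. Thus $B$ is connected to the owner of $p$ through balls containing $p$. □

**Lemma 5.2.** *Let $S\subseteq P$, and let $\mathcal B$ be a family of balls that all meet $S$. Let $\nu$ be the largest number of members whose intersections with $S$ are pairwise disjoint. Then some $O(\nu)$ sites of $S$ meet every member of $\mathcal B$.*

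*Proof.* We may assume that $\mathcal B\ne\emptyset$ and keep only its inclusion-minimal members. Linear programming duality gives weights $\omega:S\to[0,1]$ and $\theta:\mathcal B\to[0,1]$ with the same total $\tau$ such that

$$\omega(B)\ge1\quad(B\in\mathcal B),\qquad\sum_{B\ni s}\theta_B\le1\quad(s\in S).$$

Here $\omega$ is extended by zero outside $S$.

*Step 1: $\tau\le16\alpha\nu$.* Two distinct balls *conflict* if they share a site of $S$. Sample each $B$ independently with probability $\theta_B/2$. Suppose that $B$ and $B'$ share $s\in S$. With probability at least $\theta_B\theta_{B'}/8$, they are the only sampled balls containing $s$, and then they are adjacent in the support of the sample. That support has at most $\alpha\tau/2$ edges in expectation. Therefore

$$\sum_{\{B,B'\}\text{ conflicting}}\theta_B\theta_{B'}\le4\alpha\tau.$$

Sample again with probabilities $\theta_B/(8\alpha)$, and discard one ball from each conflicting sampled pair. The expected number remaining is at least $\tau/(8\alpha)-4\alpha\tau/(64\alpha^2)=\tau/(16\alpha)$. The number remaining is always at most $\nu$.

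*Step 2: $O(\tau)$ sites suffice.* Sites enter a growing ball one at a time, so each member of $\mathcal B$ can be shrunk to a ball of weight in $[1,2)$. Let $\mathcal E$ be a maximal family of shrunken balls whose pairwise intersections have weight at most $1/(2\alpha)$. No member of $\mathcal E$ contains another, so $\mathcal E$ has a support.

The number of members containing a site is at most one plus the number of support edges whose two ends both contain it. Summing over sites with weights $\omega$ gives

$$|\mathcal E|\le\sum_{E\in\mathcal E}\omega(E)\le\tau+\frac{\alpha|\mathcal E|}{2\alpha}.$$

Hence $|\mathcal E|\le2\tau$. By maximality, each shrunken ball meets some $E\in\mathcal E$ in weight greater than $1/(2\alpha)>\omega(E)/(4\alpha)$. In each $E$, apply Theorem 3.1 to the measure $\omega/\omega(E)$ with $\varepsilon=1/(4\alpha)$, using Lemma 5.1(a). The resulting $O(\tau)$ sites lie in $S$ and meet all shrunken balls. □

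**Definition 5.3.** A nonempty set $Q\subseteq S$ is a **core** of $S$ if, for every ball $B$ disjoint from $Q$, there are balls $B_1,\dots,B_{4\alpha}$ with

$$S\cap B=(F\cap B)\setminus(B_1\cup\dots\cup B_{4\alpha}).\tag{2}$$

**Theorem 5.4.** *If $\emptyset\ne S\subseteq P$ and $|S\,\triangle\,F|\le t$, where $t\ge1$, then $S$ has a core of size $O(t)$.*

*Proof.* Let $A=F\setminus S$ be the set of closed facilities. Call a ball $B$ *simple* if there are $4\alpha$ balls whose union contains $A\cap B$ and avoids $S\cap B$. Empty balls may be used. A ball disjoint from $S$ is simple, as witnessed by itself. So every nonsimple ball meets $S$.

Let $\mathcal B$ be a family of nonsimple balls whose intersections with $S$ are pairwise disjoint. We claim that $|\mathcal B|\le2|A|$.

No member contains another, so $\mathcal B$ has a support. At least half of the members have degree at most $4\alpha$ in it. Let $B$ be one of them. The union of its neighbors avoids $S\cap B$. Since $B$ is not simple, some $a_B\in A\cap B$ lies in none of its neighbors. The members containing $a_B$ are connected in the support, so $B$ is the only one. Thus the sites $a_B$ are distinct, which proves the claim.

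By Lemma 5.2, some $O(|A|)$ sites of $S$ meet all nonsimple balls. Let $Q$ consist of these sites, all of $S\setminus F$, and one arbitrary site of $S$. Then $|Q|=O(t)$.

A ball $B$ disjoint from $Q$ is simple and satisfies $S\cap B\subseteq F$. So $F\cap B$ is the disjoint union of $S\cap B$ and $A\cap B$. The witnessing balls contain the second part and avoid the first. This is (2). □

The balls $B_i$ may contain open facilities outside $B$. The proof depends on this freedom.

### 5.2 Separators Made of Root Paths

**Lemma 5.5.** *Let $J$ have Euler genus at most $\gamma$, and let $\Phi$ be a rooted spanning forest of $J$ with $N\ge1$ trees. Then $J$ has a tree decomposition in which each bag is a union of $O(\sqrt N)$ root paths.*

*Proof.* Assume that $J$ has at least two vertices. Add edges outside $\Phi$ to make it connected without increasing its Euler genus. Take an embedding of minimum Euler genus, in which every face is a disc. Put a new vertex in each face and join it to every corner. Attach it to $\Phi$ as a leaf by one of these edges. All faces are now triangles, with parallel edges allowed. It suffices to treat this larger graph, since deleting the new leaves turns root paths into root paths.

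Let $\Gamma$ be the dual graph without the duals of the edges of $\Phi$. For a vertex $v$, let $R(v)$ be the set of faces incident with a descendant of $v$, counting $v$ itself.

We show by induction from the leaves that $R(v)$ is connected in $\Gamma$. Consecutive faces around $v$ share an edge at $v$. If this edge is not in $\Phi$, the faces are adjacent in $\Gamma$. If it leads to a child $v'$, both lie in the connected set $R(v')$. The only other possibility is the parent edge, which breaks the cyclic sequence in at most one place. So the faces around $v$ are connected within $R(v)$. Each $R(v')$ contains one of them, which completes the induction.

Adjacent vertices have intersecting sets $R(\cdot)$, so $\Gamma$ is connected. By Euler's formula,

$$|E(\Gamma)|-|V(\Gamma)|\le N+\gamma-2.$$

Repeatedly delete vertices of degree one and suppress vertices of degree two. This preserves the difference above. It ends with a single vertex or with a multigraph of minimum degree at least three, and hence with at most $2(N+\gamma)$ vertices. That graph has treewidth $O(\sqrt N)$. Undoing the operations keeps the treewidth at most the larger of this value and 2.

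Apply (T3) to a tree decomposition of $\Gamma$ of width $O(\sqrt N)$. Each new bag is the union of the root paths from the corners of the triangles in an old bag. □

**Lemma 5.6.** *For every $M\subseteq V(G)$ there is a set $X$ of at most $\gamma$ vertices with the following property. Let $K$ be a component of $G-X$, and let $\Phi$ be any rooted spanning forest of $K$ with $N$ trees. Then some union $Z$ of $O(\sqrt N)$ root paths leaves at most $|M|/2$ vertices of $M$ in each component of $K-Z$.*

*Proof.* Take the decomposition of Theorem 3.2 and a bag $\beta$ given by (T2). Let $J$ be its torso, with $X$, $J_i$, $x_{i,j}$ and $Y_{i,j}$ as in that theorem. Given $K$ and $\Phi$, put $W=V(K)\cap\beta$. If $W=\emptyset$, take $Z=\emptyset$.

Otherwise, each component $U$ of $K-W$ is a component of $G-\beta$. It contains at most $|M|/2$ vertices of $M$, and its neighborhood $\partial U$ in $K$ is a clique of $J$ of size at most $\gamma$.

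Define a forest $\Phi'$ on $W$ by giving each vertex, as its parent, its nearest proper $\Phi$-ancestor in $W$, if there is one. The edges of $\Phi'$ are edges of $J$. A root of $\Phi'$ either is a root of $\Phi$, or lies in $\partial U$ for the component $U$ containing its $\Phi$-root. So $\Phi'$ has at most $\gamma N$ trees.

Construct $J^+$ from $J_0$ as follows. In the $i$-th disc, add the edges $x_{i,j}x_{i,j+1}$ and a new vertex $r_i$ adjacent to all $x_{i,j}$. Delete the vertices of $J_0$ that lie neither in $W$ nor in a vortex. Make each $r_i$ a root with children $x_{i,j}$. Every other vertex keeps its $\Phi'$-parent, if any. Such a vertex lies in no vortex, so its parent edge belongs to $J_0$ and survives in $J^+$. We obtain a spanning forest $\Phi^+$ with at most $\gamma N+\gamma$ trees. Take the tree decomposition of $J^+$ given by Lemma 5.5.

For $v\in W$, put $R(v)=\{x_{i,j}:v\in Y_{i,j}\}$ if $v$ is in the vortex $J_i$, and $R(v)=\{v\}$ otherwise. These sets are connected in $J^+$. The ends of a vortex edge have intersecting sets. The ends of an edge of $J_0$ belong to their own sets, which therefore meet or are adjacent. So (T3) gives a tree decomposition of $J[W]$.

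Each of its bags is covered by $O(\sqrt N)$ root paths of $\Phi$. Indeed, on a root path of $\Phi^+$, the vertices of $W$ outside the vortices lie on a single root path of $\Phi$. The path contains at most one vertex $x_{i,j}$. That vertex contributes at most $\gamma$ vertices to the bag, and we cover each by its own root path.

For each $U$, use (T1) to attach a leaf bag $U\cup\partial U$ to a bag containing $\partial U$. This is a tree decomposition of $K$, and we apply (T2) to it. If the resulting bag is a new leaf $U\cup\partial U$, then deleting $\partial U$ already suffices, because $|U\cap M|\le|M|/2$. So some old bag suffices in either case. Let $Z$ be the union of the root paths covering it. □

### 5.3 Algorithm Design

A *labeling* is a pair $(Z,\sigma)$ with $Z\subseteq V(G)$ and $\sigma:Z\to P$. A set $S$ *agrees* with it if $nn(S,z)=\sigma(z)$ for all $z\in Z$. Define

$$S^+=\sigma(Z),\qquad S^-=\{p\in P:\rho(z,p)<\rho(z,\sigma(z))\text{ for some }z\in Z\}.$$

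Then $S$ agrees exactly when $S^+\subseteq S$ and $S\cap S^-=\emptyset$. Call the labeling *consistent* if $S^+\cap S^-=\emptyset$.

For a consistent labeling and a component $K$ of $G-Z$, define an exchange instance $I_K$ on the network $K$ by

$$P_K=(P\cap V(K))\setminus(S^+\cup S^-),\qquad F_K=F\cap P_K,\qquad c^K_v(\delta)=c_v\big(\min\{\delta,d_G(v,S^+)\}\big).$$

Distances in $I_K$ are measured inside $K$.

**Lemma 5.7.** *The sets agreeing with a consistent labeling are exactly the sets $S=S^+\cup\bigcup_K S_K$ with $S_K\subseteq P_K$. For each of them,*

$$\mathrm{cost}_I(S)=\sum_{z\in Z}c_z\big(d_G(z,\sigma(z))\big)+\sum_K\mathrm{cost}_{I_K}(S_K),$$

$$\mathrm{type}_I(S)=\big(|F\cap S^-|,\,|S^+\setminus F|\big)+\sum_K\mathrm{type}_{I_K}(S_K).$$

*Proof.* A site $z\in Z$ is its own nearest site in $P$, so it belongs to $S^+\cup S^-$. Hence $S^+$, $S^-$ and the sets $P_K$ partition $P$. This gives the first assertion and the formula for the type.

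For the cost, it suffices to show that each $v\in V(K)$ satisfies

$$d_G(v,S)=\min\{d_K(v,S_K),\,d_G(v,S^+)\}.$$

The left side is clearly at most the right side, and both are infinite if $S=\emptyset$. Otherwise take a shortest path from $v$ to $S$. If it meets $Z$ at $z$, rerouting it from $z$ to $\sigma(z)\in S^+$ does not lengthen it. If it avoids $Z$, it stays in $K$ and ends in $S_K\cup S^+$. □

**Definition 5.8.** A **spoke** is a tuple $(x,q,B_1,\dots,B_{4\alpha})$ of a vertex, a site and $4\alpha$ balls. Let $B$ be the ball $\{p:\rho(x,p)<\rho(x,q)\}$. The spoke labels each vertex $z$ of $\pi(x,q)$ with

$$nn\Big(\{q\}\cup\big((F\cap B)\setminus\textstyle\bigcup_iB_i\big),\ z\Big).$$

There are at most $n^2(n^2+1)^{4\alpha}$ spokes, and they can be listed from the instance alone.

**Lemma 5.9.** *Let $Q$ be a core of $S$. Every root path of the Voronoi forest of $Q$ is the path of a spoke that labels each of its vertices $z$ with $nn(S,z)$.*

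*Proof.* Let the path be $\pi(x,q)$, with $q=nn(Q,x)$. The ball $B$ of Definition 5.8 avoids $Q$, so we may choose $B_1,\dots,B_{4\alpha}$ satisfying (2). The label of $z$ is then $nn(\{q\}\cup(S\cap B),z)$. The site $p=nn(S,z)$ has $\rho(z,p)\le\rho(z,q)$. By (1), either $p=q$ or $p\in B$. So the label is $p$. □

A *table* stores at most one set of each type. When a set is inserted, the cheaper set of that type is kept. To *merge* the tables of the instances $I_K$, we choose one entry from each so as to minimize the total cost for each total type, and add $S^+$. By Lemma 5.7, dynamic programming over the components does this in polynomial time.

In Algorithm 1, $c=c(h)$ is a sufficiently large constant, and $G$ denotes the network of the current instance.

**Algorithm 1: Exact relocation**

```
Solve(I, t):
1  insert F and ∅ into a new table T
2  if t = 0, return T
3  for each consistent labeling (X, σ) with |X| ≤ γ:
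4      compute Cut(I_K, t) for each component K of G − X
5      merge these tables and insert the results into T
6  return T

Cut(I, t):
7  insert ∅ into a new table T
8  for each set of at most c√t spokes whose labels
       together form a consistent labeling (Z, σ):
9      compute Solve(I_K, ⌊t/2⌋) for each component K of G − Z
10     merge these tables and insert the results into T
11 return T
```

### 5.4 Theoretical Study

*Proof of Theorem 4.3.* By Lemma 5.7, every stored set has its recorded type and cost. Say that a table *dominates* $S$ if it contains a set of the same type and no greater cost. We prove by induction on $t$ that Solve$(I,t)$ dominates every $S$ with $|S\triangle F|\le t$. Line 1 handles $t=0$ and $S=\emptyset$.

Otherwise put $M=S\triangle F$, and take $X$ from Lemma 5.6. Line 3 tries the labeling $\sigma(x)=nn(S,x)$ on $X$. By Lemma 5.7, it suffices to show that Cut$(I_K,t)$ dominates $S_K=S\cap P_K$ for each component $K$ of $G-X$. Line 7 handles $S_K=\emptyset$.

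For nonempty $S_K$, we have $S_K\triangle F_K\subseteq M$. Theorem 5.4, applied in $I_K$, gives a core of size $O(t)$. Its Voronoi forest spans $K$ and has $O(t)$ trees. By Lemma 5.6, a union $Z$ of at most $c\sqrt t$ of its root paths leaves at most $\lfloor t/2\rfloor$ vertices of $M$ in each component of $K-Z$.

By Lemma 5.9, line 8 tries a set of spokes that labels exactly $Z$ and agrees with $S_K$. In each resulting subinstance, the restriction of $S_K$ makes at most $\lfloor t/2\rfloor$ changes. By induction, the tables in line 9 dominate these restrictions. By Lemma 5.7, their merge dominates $S_K$.

For the running time, line 3 has $n^{O(1)}$ choices, line 8 has $n^{O(\sqrt t)}$, and each split has at most $n$ components. A modified cost function is represented by the original function and a single cap. Thus Solve$(I,t)$ does $n^{O(\sqrt t)}$ work and makes $n^{O(\sqrt t)}$ calls with parameter $\lfloor t/2\rfloor$. Since $\sum_{j\ge0}\sqrt{t/2^j}<4\sqrt t$, the total time is $n^{O(\sqrt t)}$. For k-FR, take $t=2k$. □

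Taking $F$ to be the current solution of a local search gives the following.

**Corollary 5.10.** *On graphs with positive integer lengths that exclude a fixed minor, a best move with at most $s$ changes for median, means or facility location can be found in $n^{O(\sqrt s)}$ time. This replaces the $n^{O(s)}$ enumeration in each iteration of the graph algorithms of [6].*

## 6 THE HARDNESS OF k-FR

An algorithm with a positive approximation ratio decides whether the optimal $\Delta$ is positive. So it suffices to prove the lower bounds for this decision.

### 6.1 Planar Networks

In Grid Tiling, we are given nonempty sets $T_{ij}\subseteq\{1,\dots,m\}^2$ for $1\le i,j\le\kappa$. We must choose $(a_{ij},b_{ij})\in T_{ij}$ with $a_{ij}=a_{i+1,j}$ and $b_{ij}=b_{i,j+1}$ wherever these are defined. The problem is NP-hard, and under ETH it has no $f(\kappa)m^{o(\kappa)}$-time algorithm [7, Section 14.4.1].

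**Theorem 6.1.** *Deciding whether some relocation of at most $k$ facilities has $\Delta>0$ is NP-hard and, under ETH, has no $f(k)n^{o(\sqrt k)}$-time algorithm. This holds for undirected planar networks with polynomially bounded integer lengths and polynomially many static users.*

*Proof.* Put $k=\kappa^2$ and $L=2m\kappa^2+1$.

*The network.* Cell $(i,j)$ is a grid on $\{0,\dots,m\}^2$ with edges of length 2. It has left, right, bottom and top *terminals*. They are joined by edges of length $L$ to all vertices $(a,b)$ with $a=0$, $a=m$, $b=0$ and $b=m$, respectively. The *offsets* of $(a,b)$ towards these terminals are $a$, $m-a$, $b$ and $m-b$. Its distance to a terminal of its cell is $L$ plus twice the offset.

A *link* joins the right terminal of $(i,j)$ to the left terminal of $(i+1,j)$. Another joins the top terminal of $(i,j)$ to the bottom terminal of $(i,j+1)$. Each link is a path with inner vertices $x_{-m},\dots,x_m$. Its two end edges have length $L$, and its other edges have length 1.

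The *tiles* of a cell are the vertices in $T_{ij}\cup\{(0,0)\}$. To each tile $p$, attach a path $p,u_p,f_p$ with edge lengths $L$ and $L+1$. The network is planar. Let $F$ consist of all vertices $f_p$ and all tiles $(0,0)$, and let $C$ consist of the other tiles.

*The users.* Put $\psi(y)=(4m+1)y-2y^2$, which is nonnegative on $[0,m]$. For a tile $p$, let $r_p$ be the sum of $\psi$ over its offsets towards those terminals that have a link. Add 1 to $r_p$ if $p$ is a candidate in cell $(1,1)$.

Place $r_p$ *light* users at $u_p$, and one at each inner vertex of a link. Place $\mu$ *heavy* users at each $f_p$ and at each left or right terminal. Here $\mu$ is one more than the product of the number of light users and the total edge length.

*Only regular sets can improve on $F$.* Call a set *regular* if it consists of all $f_p$ and one tile per cell. The set $F$ is regular, and every regular set is reached by at most $k$ relocations. In a regular set, each terminal is served by the tile of its own cell, since all other open sites are at distance at least $3L$. So the heavy users pay $\mu(2L+2m)\kappa^2$.

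An irregular set of size $|F|$ omits some $f_p$ or has a cell with no open tile. In the first case $f_p$ is at distance more than $2L$ from the set. In the second, that cell's terminals are at distance at least $3L$. Every terminal is always at distance at least $L$. Thus the heavy users pay at least

$$\mu(2L\kappa^2+2L)\ \ge\ \mu(2L+2m)\kappa^2+\mu\ >\ D(F).$$

*The cost of a regular set $S$.* Below, "const" denotes quantities independent of $S$. A user at $u_p$ pays $L$ if $p\in S$ and $L+1$ otherwise. Together these users pay $\mathrm{const}-\sum r_p$, where the sum is over the open tiles.

Consider a link whose two open tiles have offsets $y$ and $z$ towards it. The user at $x_s$ pays

$$2L+m+\min\{2y+s,\,2z-s\}=2L+m+y+z-|s+y-z|.$$

For every integer $\delta$ with $|\delta|\le m$, we have $\sum_{s=-m}^m|s+\delta|=m(m+1)+\delta^2$. The link therefore costs

$$\mathrm{const}+(2m+1)(y+z)-(y-z)^2=\mathrm{const}+\psi(y)+\psi(z)+(y+z-m)^2.$$

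The terms $\psi$ cancel against the numbers $r_p$. Let $(a_{ij},b_{ij})$ be the open tiles. Let $\chi=1$ if cell $(1,1)$ uses a candidate, and $\chi=0$ otherwise. Comparing with $F$ gives

$$D(F)-D(S)=\chi-\sum(a_{i+1,j}-a_{ij})^2-\sum(b_{i,j+1}-b_{ij})^2.$$

This is positive exactly when all links match and cell $(1,1)$ uses a candidate. A candidate never matches a neighboring tile $(0,0)$, so every cell then uses a candidate. Hence an improving relocation exists if and only if the Grid Tiling instance is solvable. The construction has polynomial size and $\sqrt k=\kappa$. □

### 6.2 The Remaining Classes

*Proof of Theorem 4.4.* A minor-closed class that omits some graph omits some $K_h$. So part 2 follows from Theorems 4.3 and 6.1.

For part 1, the class has bounded treewidth [20], and the conversion in Section 4 preserves this. We use a standard dynamic program. Consider maps $\sigma:V(G)\to P$ such that, whenever $\sigma(v)=p\ne v$, the next vertex on $\pi(v,p)$ also has label $p$. Every label then belongs to $S_\sigma=\{p:\sigma(p)=p\}$. Hence

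$$\sum_vc_v\big(d(v,\sigma(v))\big)\ge D(S_\sigma).$$

For each nonempty $S$, the map $nn(S,\cdot)$ is allowed, has $S_\sigma=S$, and attains equality. Each constraint concerns one edge, while the objective and the type of $S_\sigma$ are sums over vertices. So dynamic programming on a tree decomposition, recording the labels of a bag and two counters, finds the optimum in polynomial time.

For part 3, exhaustive search gives the upper bound. Under ETH, deciding whether $k$ sets of a given family cover a universe has no $f(k)n^{o(k)}$-time algorithm [7, Section 14.4]. Given such an instance, form $k$ groups of sites. Group $i$ contains an existing facility $f_i$ and one candidate for each set. Add the following users, each at its own vertex:

- one for each group, adjacent to all sites of that group;
- one for each element, adjacent to $f_1$ and to all candidates whose sets contain the element;
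- a user $z$, adjacent to all sites of group 1.

The edge $zf_1$ has length 3, and all other edges have length 2. With $N$ users, $D(F)=2N+1$. An improving set must therefore serve every user at distance 2. The group users force one open site per group. Then $z$ forces $f_1$ to close, so the open candidates cover the universe. Conversely, a cover by $k$ sets gives $\Delta=1$. □

## 7 A STUDY OF FR2FP IN [22]

Theorem 5.10 of [22] states a positive approximation ratio for the polynomial-time algorithm FR2FP, and the same ratio is claimed for FR2FP-ex. By Theorem 6.1, this would imply P = NP. In fact, the guarantee fails on three vertices.

**Example 1.** Take the path $f_1,c,f_2$ with unit lengths, $F=\{f_1,f_2\}$, $C=\{c\}$ and $k=1$. Place two users at each $f_i$ and one at $c$. Then $D(F)=1$, and the optimum is to do nothing, with $\Delta=0$.

FR2FP builds a set of size $|F|$ greedily from the empty set. It first selects $c$, whose total distance is 4, compared with 5 for either $f_i$. It then selects one $f_i$ and ends with total distance 2. FR2FP-ex exchanges sites only within $F$ or within $C$, so it finds no improvement. Both return $\Delta=-1$.

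The argument in [22] applies the greedy bound of [17] to the function $H\mapsto D(F)-D(H)$. That multiplicative bound requires a nonnegative value at the empty set. Here the function is already negative on singletons.

## 8 CONCLUSION

We solved k-FR exactly in $n^{O(\sqrt k)}$ time on directed networks excluding a fixed minor, however many facilities already exist. Under ETH, this order of exponent is needed on planar networks even to find any improvement. The algorithm rests on a core of $O(k)$ open facilities, which gives the closures a short description along each separator path. The constants in our exponent are large and we report no experiments, so a practical implementation remains open.

## REFERENCES

[1] I. Abraham and C. Gavoille. 2006. Object location using path separators. In *PODC*.

[2] N. Alon, P. Seymour, and R. Thomas. 1990. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.* 3.

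[3] N. Bousquet, W. Cames van Batenburg, L. Esperet, G. Joret, W. Lochet, C. Muller, and F. Pirot. 2021. Packing and covering balls in graphs excluding a minor. *Combinatorica* 41.

[4] R. Browne and H.-C. Chang. 2026. Single-criteria metric r-dominating set problem via minor-preserving support. arXiv:2604.00219.

[5] T. M. Chan and S. Har-Peled. 2012. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete Comput. Geom.* 48.

[6] V. Cohen-Addad, P. N. Klein, and C. Mathieu. 2016. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. In *FOCS*. arXiv:1603.09535.

[7] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. 2015. *Parameterized Algorithms*. Springer.

[8] V. Dujmović, P. Morin, and D. R. Wood. 2017. Layered separators in minor-closed graph classes with applications. *J. Combin. Theory Ser. B* 127.

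[9] D. Eppstein. 2000. Diameter and treewidth in minor-closed graph families. *Algorithmica* 27.

[10] M. R. Fellows, F. V. Fomin, D. Lokshtanov, F. Rosamond, S. Saurabh, and Y. Villanger. 2012. Local search: Is brute-force avoidable? *J. Comput. Syst. Sci.* 78.

[11] H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, and O. Svensson. 2021. Consistent k-clustering for general metrics. In *SODA*.

[12] Z. Friggstad and Y. Zhang. 2016. Tight analysis of a multiple-swap heuristic for budgeted red-blue median. In *ICALP*.

[13] D. Haussler and E. Welzl. 1987. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.

[14] H. Le and C. Wulff-Nilsen. 2024. VC set systems in minor-free (di)graphs and applications. In *SODA*.

[15] W. Mader. 1967. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.* 174.

[16] D. Marx and M. Pilipczuk. 2015. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In *ESA*. arXiv:1504.05476.

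[17] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions—I. *Math. Program.* 14.

[18] E. Pyrga and S. Ray. 2008. New existence proofs for ε-nets. In *SoCG*.

[19] J. Qi, R. Zhang, Y. Wang, A. Y. Xue, G. Yu, and L. Kulik. 2014. The min-dist location selection and facility replacement queries. *World Wide Web* 17.

[20] N. Robertson and P. D. Seymour. 1986. Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B* 41.

[21] N. Robertson and P. D. Seymour. 2003. Graph minors. XVI. Excluding a non-planar graph. *J. Combin. Theory Ser. B* 89.

[22] H. Wang, H. Li, M. Wang, and J. Cui. 2021. Addressing the hardness of k-facility relocation problem: A pair of approximate solutions. In *CIKM*.

[23] M. Wang, H. Li, J. Cui, S. S. Bhowmick, and P. Liu. 2020. FROST: Movement history–conscious facility relocation. *ACM Trans. Intell. Syst. Technol.* 11.
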